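# Divergence of relaxed projection methods for a system of general nonconvex variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed two-step projection method of Wen, Long and Gong on a uniformly prox-regular set $K$. We assume their contraction conditions $\theta_1,\theta_2<1$. We also assume that both forward steps map $K$ into the tube on which the projection has the prescribed Lipschitz constant. The unrelaxed method then converges linearly, but relaxation can destroy convergence.

Let the relaxation parameters $\alpha_n\in[0,1)$ have divergent sum and limit $\alpha$, and leave the second step unrelaxed. We prove convergence when $\theta_1\theta_2<(2-\alpha)^{-1/2}$. This bound is best possible for $\alpha=2\sin\frac{\pi k}{6k+1}$, $k\ge1$, and is within a factor $(1+(1-\alpha)^3)^{1/2}$ of best possible for $7/8\le\alpha<1$. For every $\alpha<1$, including $\alpha=0$, we construct a finite-dimensional problem on which the method diverges. Thus such a sequence of parameters works for the whole class of problems if and only if its limit is $1$.

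**MSC:** 47J20; 47J25; 49J40.

**Keywords:** system of general nonconvex variational inequalities, uniformly prox-regular set, Mann iteration, sharp threshold, counterexample.

## 1 Introduction

Since the work of Stampacchia [1], a standard way to solve a strongly monotone variational inequality has been to rewrite it as a fixed point problem for a projected contraction. On a convex set one may iterate this contraction directly, or average each new point with the previous one in the manner of Mann [2]. Any averaging parameters with divergent sum will do. Verma [3] and Noor and Noor [4] used such methods for systems of two variational inequalities.

Uniformly prox-regular sets [5,6] need not be convex, but their metric projection is Lipschitz continuous on a surrounding tube. Noor [7], Petrot [8] and Wen [9] used this property to carry projection methods over to nonconvex problems. Wen, Long and Gong [10] treated a system with four operators. Their Theorem 4.1 asserts that a two-step method converges whenever two explicit constants $\theta_1,\theta_2$ are less than one and the relaxation parameters satisfy $\sum\alpha_n=\infty$ and $\sum(1-\beta_n)<\infty$. Ansari and Balooee [11] and Ansari, Balooee and Yao [12] found errors in the fixed point reformulations used in [9] and related articles, and gave corrected sufficient conditions.

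In this article we take the fixed point formulation as given and examine the averaging step. An average of two points of a nonconvex set can lie far from the set, and the next point to be projected can then leave the tube. One might expect small steps to be safer than full steps. Indeed, for alternating projections onto nonconvex sets, Bauschke, Phan and Wang [13] give an example in which relaxation removes a cycle. Here the opposite happens, even when both forward steps map the set into itself.

Our aim is to measure this effect. For $\alpha_n\to\alpha$, we show that the condition $\theta_1\theta_2<(2-\alpha)^{-1/2}$ guarantees convergence and cannot be improved for infinitely many $\alpha$. We also show that for no $\alpha<1$ is the condition $\theta_1,\theta_2<1$ enough. The tube hypothesis implicit in [10] therefore cannot be imposed on the constraint set alone. To our knowledge, neither the failure nor the threshold has been observed before.

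## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty and closed. We write $d_K(u)$ for the distance from $u$ to $K$, and $P_Ku$ for the set of nearest points. A singleton is identified with its element.

**Definition 2.1.** A vector $\xi$ is a proximal normal to $K$ at $u\in K$ if $u\in P_K(u+t\xi)$ for some $t>0$. The set $K$ is uniformly $r$-prox-regular if every such pair satisfies
$$\langle \xi,v-u\rangle\le \frac{\|\xi\|}{2r}\|v-u\|^2,\qquad \forall v\in K. \tag{2.1}$$

We call a subset of a Euclidean space *elementary* if it is a finite union of pairwise disjoint compact convex sets and smooth embedded closed curves.

**Lemma 2.1** [5,6].

(i) If $K$ is uniformly $r$-prox-regular and $d_K(u)<r$, then $P_Ku$ is a single point.

(ii) An elementary set is uniformly $r$-prox-regular for some $r>0$.

Part (ii) holds because each piece has positive reach and the pieces are at positive distance from one another.

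Let $T_1,T_2,g,h:H\to H$ and $\rho,\eta>0$. Define the forward steps
$$F_1=g-\rho T_1,\qquad F_2=h-\eta T_2 .$$
The system of [10] asks for $x^*,y^*\in K$ such that
$$\langle x^*-F_1y^*,v-x^*\rangle+\tfrac1{2r}\|v-x^*\|^2\ge0,\qquad \forall v\in K\cap g(H), \tag{2.2a}$$
$$\langle y^*-F_2x^*,v-y^*\rangle+\tfrac1{2r}\|v-y^*\|^2\ge0,\qquad \forall v\in K\cap h(H). \tag{2.2b}$$

**Definition 2.2.** The problem is *admissible* if the following conditions hold.

(A1) $K$ is uniformly $r$-prox-regular, $0<r'<r<\infty$, and $\delta=r/(r-r')$.

(A2) The operators $T_1,T_2,g,h$ are strongly monotone with constants $r_1,\dots,r_4$ and Lipschitz continuous with constants $\mu_1,\dots,\mu_4$, respectively. Moreover,
$$\theta_1:=\delta\Big(\sqrt{1-2r_3+\mu_3^2}+\sqrt{1-2\rho r_1+\rho^2\mu_1^2}\Big)<1,$$
$$\theta_2:=\delta\Big(\sqrt{1-2r_4+\mu_4^2}+\sqrt{1-2\eta r_2+\eta^2\mu_2^2}\Big)<1.$$

(A3) $d_K(F_iu)\le r'$ for all $u\in K$ and $i=1,2$.

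The inequalities in (A2) are equivalent to conditions (4.1) and (4.2) of [10]. Writing $F_1=(g-I)+(I-\rho T_1)$, and similarly for $F_2$, shows that $F_i$ is $(\theta_i/\delta)$-Lipschitz continuous.

**Remark 2.1.** Our setting interprets [10] in three respects.

(i) In [10] the $T_i$ have a second argument. Estimate (4.4) there applies the first-variable Lipschitz bound to pairs with different second arguments, which forces independence of that argument. We therefore omit it.

(ii) The iterates leave $K$, so we take the operators to be defined on $H$.

(iii) In [10] the projection is assumed to be $\delta$-Lipschitz. If this is meant on all of $H$, then $K$ is convex [14]. For nonconvex $K$, Lemma 2.2 of [10] supplies this constant on the tube of radius $r'$. Condition (A3) places the forward images of $K$ in that tube.

**Lemma 2.2** [15]. Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n$ for all large $n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\sigma_n\to0$. Then $a_n\to0$.

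## 3 Projection methods

The method of [10] is designed to solve
$$x^*=P_KF_1y^*,\qquad y^*=P_KF_2x^*. \tag{3.1}$$
For an admissible problem with $r'\le1$, inequality (2.1) shows that a solution of (3.1) solves (2.2). We do not use a converse. In our examples the iterates have no limit at all.

**Algorithm 3.1** [10]. Given $x_0,y_0\in K$ and $\alpha_n,\beta_n\in[0,1]$, compute
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_np_n,\qquad p_n\in P_KF_1y_n, \tag{3.2a}$$
$$y_{n+1}=(1-\beta_n)x_{n+1}+\beta_nq_{n+1},\qquad q_{n+1}\in P_KF_2x_{n+1}. \tag{3.2b}$$

Our convergence statements apply to all sequences satisfying (3.2), whichever nearest points are selected. Such sequences always exist in finite dimensions.

We first extend the usual Lipschitz estimate for the projection to points outside the tube.

**Lemma 3.1.** Let the problem be admissible, and let $i\in\{1,2\}$. If $v\in K$, $x\in H$ and $p\in P_KF_ix$, then
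$$\|p-P_KF_iv\|\le\theta_i\big(\|x-v\|+d_K(x)\big). \tag{3.3}$$

**Proof.** Put $\ell=\theta_i/\delta$, $v'=P_KF_iv$ and $s=\|p-v'\|$. By (A3),
$$t':=\|F_iv-v'\|\le r',\qquad t:=\|F_ix-p\|\le r'+\ell\, d_K(x).$$
The triangle inequality gives $s\le\ell\|x-v\|+t+t'$. Applying (2.1) at $p$ and at $v'$ and adding gives
$$s^2\le\langle F_ix-F_iv,p-v'\rangle+\frac{t+t'}{2r}s^2 .$$
Together these yield
$$s\le \ell\|x-v\|+(t+t')\min\Big\{1,\frac s{2r}\Big\}\le \ell\|x-v\|+\frac{r'}r s+\ell\, d_K(x).$$
Rearranging proves (3.3). □

**Lemma 3.2.** For an admissible problem, (3.1) has exactly one solution. If $\alpha_n=\beta_n=1$, Algorithm 3.1 converges to it linearly with factor $\theta_1\theta_2$.

**Proof.** By (3.3), the map $P_KF_i:K\to K$ is $\theta_i$-Lipschitz. Apply Banach's theorem to $P_KF_1P_KF_2$ on $K$. □

Our examples come from a simpler recursion.

**Definition 3.1.** A *model of ratio* $\lambda\in(0,1)$ in a Euclidean space $E$ is a pair $(Z,S)$ such that $S=\lambda U$ with $U$ orthogonal, $Z$ is elementary, $0\in Z$ and $SZ\subset Z$. An *orbit* is a sequence $\{\xi_n\}_{n\ge n_0}$ for which every $P_Z\xi_n$ is a single point and
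$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_nSP_Z\xi_n. \tag{3.4}$$

The next lemma realizes an orbit as a run of Algorithm 3.1. Cutoff functions keep the constants of (A2) close to the true Lipschitz constants, and one extra coordinate absorbs the first $n_0$ steps.

**Lemma 3.3.** Let $\alpha_n\in[0,1)$, $n_0\ge1$ and $\alpha_{n_0-1}>0$. Let $\{\xi_n\}_{n\ge n_0}$ be a bounded orbit of a model of ratio $\lambda$ in $E$. Let $t_1,t_2\in(0,1)$ satisfy $t_1t_2>\lambda$. Then there is an admissible problem in $H=E\times E\times\mathbb R$ with the following properties.

(i) $K$ is compact, $g=h=I$, and $\theta_i<t_i$ for $i=1,2$.

(ii) $F_i(K)\subset K$ and $T_i(K)\subset K$ for $i=1,2$.

(iii) For $\beta_n=1$ and suitable $x_0,y_0\in K$, all nearest points in (3.2) are unique, and the first component of $x_n-x^*$ is $\xi_n$ for all $n\ge n_0$.

**Proof.** Write points of $H$ as $(v,s)$ with $v\in E\times E$, and identify $v$ with $(v,0)$. Choose $0<\lambda_i<t_i$ with $\lambda_1\lambda_2=\lambda$. Choose $\tau\in(0,1/2)$ so small that
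$$\kappa_i:=\Big[1-2(1-2\tau)+\big(\sqrt{1+\lambda_i^2}+2\tau\big)^2\Big]^{1/2}<t_i,\qquad i=1,2.$$
This is possible because $\kappa_i\to\lambda_i$ as $\tau\to0$.

Let $R\ge1$ bound the norms of the points of $Z$ and of the orbit. Since $\int^\infty dt/t=\infty$, there are $R'>R$ and a $C^1$ function $\chi:[0,\infty)\to[0,1]$ such that
$$\chi=1\text{ on }[0,R],\qquad \chi=0\text{ on }[R',\infty),\qquad |t\chi'(t)|\le\tau.$$
Put $\pi_n=\prod_{j<n}(1-\alpha_j)$, so that $0<\pi_{n_0}<\pi_{n_0-1}$. For sufficiently large $s_0>4R'$ there is a $C^1$ function $\zeta:\mathbb R\to[0,1]$ such that
$$\zeta=1\text{ on }(-\infty,\pi_{n_0}s_0],\qquad \zeta=0\text{ on }[\pi_{n_0-1}s_0,\infty),\qquad |\zeta'|\le\tau/R'.$$

The maps $J_1(u,u')=(Uu',-U^{-1}u)$ and $J_2(u,u')=(-u',u)$ are skew-symmetric isometries of $E\times E$. Fix $b\in E\times E$ with $\|b\|=4R'$, and define
$$F_1(v,s)=b+\lambda_1\zeta(s)\chi(\|v+b\|)J_1(v+b),$$
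$$F_2(v,s)=-b+\lambda_2\zeta(s)\chi(\|v-b\|)J_2(v-b).$$
Let $B$ be the closed unit ball of $H$, and set
$$K_1=b+(Z\times\{0\}),\qquad K_2=-b+(\{0\}\times\lambda_2Z),$$
$$x_0=\big(b+(\xi_{n_0}/\pi_{n_0},0),\,s_0\big),\qquad y_0=-b,\qquad K=K_1\cup K_2\cup B\cup\{x_0\}.$$
The four parts of $K$ are disjoint. Hence $K$ is elementary, and so uniformly $r$-prox-regular for some $r>0$.

For $z\in Z$ we have
$$F_2\big(b+(z,0)\big)=-b+(0,\lambda_2z),\qquad F_1\big(-b+(0,\lambda_2z)\big)=b+(Sz,0).$$
Also $F_2=-b$ on $K\setminus K_1$, and $F_1=b$ on $K\setminus K_2$. Thus $F_i(K)\subset K$, condition (A3) holds for every $r'\in(0,r)$, and $(x^*,y^*)=(b,-b)$ solves (3.1).

Let $w=(v,s)$ and $w'=(v',s')$. Integrating the derivative of $F_i$ along the segment between them gives
$$F_iw-F_iw'=c\lambda_iJ_i(v-v')+e,\qquad 0\le c\le1,\quad\|e\|\le2\tau\|w-w'\|.$$
The first term is orthogonal to $w-w'$. Hence $I-F_i$ is $(1-2\tau)$-strongly monotone and $\big(\sqrt{1+\lambda_i^2}+2\tau\big)$-Lipschitz.

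Take $g=h=I$ and $T_i=(I-F_i)/\rho$, with $\rho=\eta$ so large that $T_i(K)\subset B$. The constants in (A2) are then $\theta_i=\delta\kappa_i$. They are less than $t_i$ when $r'$ is small. This proves (i) and (ii).

For $n<n_0$, induction gives $y_n=-b$, $p_n=b$ and $x_{n+1}-b=\pi_{n+1}(x_0-b)$, because $\zeta(\pi_ns_0)=0$ for these $n$. In particular, $x_{n_0}=(b+(\xi_{n_0},0),\pi_{n_0}s_0)$.

Now suppose that $n\ge n_0$ and $x_n=(b+(\xi_n,0),\pi_ns_0)$. Then $F_2x_n=-b+(0,\lambda_2\xi_n)$. This point is within $R$ of $K_2$ and farther than $2R$ from the rest of $K$. Therefore
$$y_n=-b+(0,\lambda_2P_Z\xi_n),\qquad p_n=F_1y_n=b+(SP_Z\xi_n,0).$$
By (3.4), the asserted form of $x_n$ passes to $x_{n+1}$. This proves (iii). □

## 4 Main results

We begin with the sufficient condition whose sharpness the examples will test.

**Theorem 4.1.** Let the problem be admissible. Suppose that $\sum\alpha_n=\infty$ and $\beta_n\to1$, and put $\underline\alpha=\liminf\alpha_n$ and $\overline\alpha=\limsup\alpha_n$. Assume that one of the following holds:

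(i) $2(\theta_1\theta_2)^2<1$;

(ii) $\underline\alpha>0$ and $\big(1+\overline\alpha(1-\underline\alpha)/\underline\alpha\big)(\theta_1\theta_2)^2<1$.

Then the sequences of Algorithm 3.1 converge strongly to the solution of (3.1). In particular, if $\alpha_n\to\alpha\in[0,1]$, it suffices that
$$\theta_1\theta_2<\frac1{\sqrt{2-\alpha}}. \tag{4.1}$$

**Proof.** Put $s_n=\|x_n-x^*\|$ and $d_n=d_K(x_n)\le s_n$. For $n\ge1$, Lemma 3.1 and (3.2b) give
$$\|q_n-y^*\|\le\theta_2(s_n+d_n),\qquad \|y_n-q_n\|\le(1-\beta_{n-1})\big[(1+\theta_2)(s_n+d_n)+\|x^*-y^*\|\big]. \tag{4.2}$$
So it is enough to prove $s_n\to0$.

Since $d_K(y_n)\le\|y_n-q_n\|$, Lemma 3.1 also gives
$$\|p_n-x^*\|\le\theta_1\big(\|q_n-y^*\|+2\|y_n-q_n\|\big).$$
Fix $\theta>\theta_1\theta_2$ such that the assumed inequality remains true with $\theta$ in place of $\theta_1\theta_2$. By (4.2) and $\beta_n\to1$, there are $\sigma_n\to0$ such that, for large $n$,
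$$\|p_n-x^*\|^2\le\theta^2(s_n+d_n)^2+\sigma_n. \tag{4.3}$$

*Case (i).* Define finitely supported probability measures on $K$ as follows. Let $m_0$ be the unit mass at $x_0$. Let $m_{n+1}$ be $(1-\alpha_n)m_n$ plus a mass $\alpha_n$ at $p_n$. The barycenter of $m_n$ is $x_n$, so
$$\Phi_n:=\int\|v-x^*\|^2\,dm_n(v)=s_n^2+\int\|v-x_n\|^2\,dm_n(v)\ge s_n^2+d_n^2.$$
By (4.3),
$$\Phi_{n+1}=(1-\alpha_n)\Phi_n+\alpha_n\|p_n-x^*\|^2\le\big(1-(1-2\theta^2)\alpha_n\big)\Phi_n+\alpha_n\sigma_n.$$
Lemma 2.2 gives $\Phi_n\to0$.

*Case (ii).* Choose $\kappa>0$ with $\kappa(1-\underline\alpha)<\underline\alpha$ and $\theta^2(1+\overline\alpha/\kappa)<1$. Then there is $\gamma\in(0,1)$ such that, for large $n$,
$$\kappa(1-\alpha_n)\le\alpha_n,\qquad \theta^2(1+\alpha_n/\kappa)\le\gamma.$$
Put $W_n=s_n^2+\kappa d_n^2$. We have
$$s_{n+1}^2=(1-\alpha_n)s_n^2+\alpha_n\|p_n-x^*\|^2-\alpha_n(1-\alpha_n)\|x_n-p_n\|^2,$$
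$$d_{n+1}\le\|x_{n+1}-p_n\|=(1-\alpha_n)\|x_n-p_n\|.$$
Hence $W_{n+1}\le(1-\alpha_n)s_n^2+\alpha_n\|p_n-x^*\|^2$ for large $n$. The Cauchy–Schwarz inequality gives
$$\alpha_n(s_n+d_n)^2\le(1+\alpha_n/\kappa)(\alpha_ns_n^2+\kappa d_n^2).$$
Combining this with (4.3), we obtain
$$W_{n+1}\le(1-\alpha_n)s_n^2+\gamma(\alpha_ns_n^2+\kappa d_n^2)+\alpha_n\sigma_n\le\big(1-(1-\gamma)\alpha_n\big)W_n+\alpha_n\sigma_n.$$
Lemma 2.2 gives $W_n\to0$.

Finally, (4.1) is (i) when $\alpha=0$ and (ii) when $\alpha>0$. □

**Theorem 4.2.** Let $\alpha_n\in[0,1)$, $\alpha_n\to\alpha$ and $\beta_n=1$. Consider either of the following cases:

(i) $\alpha=2\sin(\pi k/N)$, where $k\ge1$ is an integer and $N=6k+1$, and $\lambda_0=(2-\alpha)^{-1/2}$;

(ii) $7/8\le\alpha<1$, $N=6$, and $\lambda_0=(1-\alpha+\alpha^2)^{1/2}$.

Let $t_1,t_2\in(0,1)$ satisfy $t_1t_2>\lambda_0$. Then there are an admissible problem in $\mathbb R^5$, with properties (i) and (ii) of Lemma 3.3, and initial points in $K$ for which all nearest points in Algorithm 3.1 are unique and $\{x_n\}$ approaches a cycle of period $N$.

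**Proof.** Put $\varepsilon=1-\alpha$. Let $\varphi=2\pi k/N$ in case (i) and $\varphi=\pi/3$ in case (ii). In both cases $e^{i\varphi}$ generates the group $\Omega$ of $N$th roots of unity. Define
$$M=1+\frac{e^{i\varphi}-1}{\alpha}=Qe^{i(\varphi+\psi)},\qquad D=|Qe^{i\psi}-1|=\frac\varepsilon\alpha|e^{i\varphi}-1|,$$
where $Q=|M|$. Note that $Q^2=1+\varepsilon|e^{i\varphi}-1|^2/\alpha^2>1$. We claim that
$$\lambda_0=\frac Q{1+D},\qquad 0<\psi\le\frac\pi{4N},\qquad D<\min\{\tfrac12,\sin2\psi\},\qquad Q\lambda_0^6<1-D. \tag{4.4}$$

In case (i), $|e^{i\varphi}-1|=\alpha$ and $M=1+ie^{i\varphi/2}$. Thus
$$D=\varepsilon,\qquad Q^2=1+\varepsilon,\qquad \psi=\frac{\pi-3\varphi}4=\frac{\pi}{4N},$$
and $Q/(1+D)=1/Q=\lambda_0$. Moreover,
$$\varepsilon=2\sin\frac\pi6-2\sin\Big(\frac\pi6-\frac{2\psi}3\Big)\le\frac{4\psi}3<\min\{\tfrac16,\sin2\psi\}.$$
Finally, $Q\lambda_0^6=(1+\varepsilon)^{-5/2}\le(1+5\varepsilon/2)^{-1}<1-\varepsilon$.

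In case (ii), $D=\varepsilon/\alpha\le8\varepsilon/7\le1/7$ and $Q=\lambda_0/\alpha$, so $Q/(1+D)=\lambda_0$. Also
$$\tan\psi=\frac{\sqrt3\,\varepsilon}{2-\varepsilon}\le\frac{\sqrt3}{15}<\frac\pi{24},\qquad \sin2\psi\ge\frac{75}{76}\sqrt3\,\varepsilon>D.$$
Since $\lambda_0^2=1-\varepsilon+\varepsilon^2\le1-7\varepsilon/8$, we get
$$\lambda_0^7\le(1-7\varepsilon/8)^3\le1-9\varepsilon/4<1-2\varepsilon=\frac{1-D}{1+D}.$$
As $Q\lambda_0^6=(1+D)\lambda_0^7$, this completes the proof of (4.4).

Choose $\lambda\in(\lambda_0,t_1t_2)$ with $Q\lambda^6<1-D$. In $E=\mathbb C$, let $S$ be multiplication by $\lambda e^{i(\varphi+\psi)}$, and set
$$Z_j=Q\lambda^{j-1}e^{ij\psi}\,\Omega\quad(j\ge0),\qquad Z=\{|z|\le\tfrac12\}\cup\bigcup_{j\ge0}Z_j.$$
Then $SZ_j=Z_{j+1}$, and only finitely many points of $Z$ lie outside the disc. So $(Z,S)$ is a model.

The unique point of $Z_0$ nearest to $1$ is $Q/\lambda$, at distance $Q/\lambda-1<D$. Every other part of $Z$ is at distance at least $D$ from $1$:

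- The distance to $Z_1$ is exactly $D$, since $0<\psi<\pi/N$.
- For $2\le j\le6$, every point of $Z_j$ makes an angle of at least $2\psi$ with the positive real axis, since $2\pi/N\ge8\psi$. Its distance from $1$ is at least $\sin2\psi>D$.
- For $j\ge7$, the points of $Z_j$ have modulus at most $Q\lambda^6<1-D$.
- The distance to the disc is $1/2>D$.

The set $Z$ is invariant under $\Omega$. Hence there is $w>0$ such that
$$P_Z\xi=(Q/\lambda)\omega,\qquad SP_Z\xi=M\omega\qquad\text{whenever }\omega\in\Omega,\ |\xi-\omega|\le w.$$

Choose $n_0\ge1$ so that $\alpha_{n_0-1}>0$ and $|\alpha_n-\alpha||M-1|\le\alpha_nw$ for $n\ge n_0$. Put $\xi_{n_0}=1$ and $\omega_n=e^{i(n-n_0)\varphi}$. As long as $|\xi_n-\omega_n|\le w$, recursion (3.4) gives
$$\xi_{n+1}-\omega_{n+1}=(1-\alpha_n)(\xi_n-\omega_n)+(\alpha_n-\alpha)(M-1)\omega_n.$$
By induction, $|\xi_n-\omega_n|\le w$ for all $n\ge n_0$. Lemma 2.2 then gives $\xi_n-\omega_n\to0$.

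Apply Lemma 3.3. In that construction, $x_n-x^*=(\xi_n,0,\pi_ns_0)$ with $\pi_n\to0$, so $\{x_n\}$ approaches a cycle of period $N$. □

For instance, take the constant parameter $\alpha_n=2\sin(\pi/7)\approx0.868$. The threshold is $0.9397\ldots$, and a 7-cycle occurs for a problem with $\theta_1,\theta_2<0.97$.

The polygons above require fairly long steps. To treat all step sizes, we replace them by a closed curve with two frequencies. Averaging shifts the two phases by amounts that no reparametrization of the curve can match simultaneously.

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $\alpha\in[0,1)$ and $\beta_n=1$, and let $\alpha_n\in[0,1)$ satisfy
$$\sum\alpha_n=\infty,\qquad \limsup|\alpha_n-\alpha|<c(1-\alpha).$$
Let $t_1,t_2\in(0,1)$ satisfy $t_1t_2>1-c(1-\alpha)$. Then there are an admissible problem in $\mathbb R^9$, with properties (i) and (ii) of Lemma 3.3, and initial points in $K$ for which all nearest points in Algorithm 3.1 are unique and $\{x_n\}$ does not converge.

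**Proof.** Put $\varepsilon=1-\alpha$. We fix a sufficiently small absolute constant $\nu>0$. All implied constants below are independent of $\alpha$.

*Step 1: the model.* Define
$$m(s)=1+is\int_0^1e^{i\alpha su}\,du,\qquad \sigma(s)=|m(s)-1|.$$
For $\alpha>0$ we have $m(s)=1+(e^{i\alpha s}-1)/\alpha$. For small $s\ge0$, we have $\sigma(s)\le s$ and $\sigma(s)=s(1+O(s^2))$. Let $\vartheta(s)=\arg m(s)$. Direct calculation gives
$$|m|^2=1+\varepsilon\sigma^2,\qquad \vartheta'=1-\frac{\varepsilon(1-\alpha/2)\sigma^2}{1+\varepsilon\sigma^2}.$$
Integrating the second identity, we find
$$\Delta:=2\vartheta(\nu)-\vartheta(2\nu)=\varepsilon(2-\alpha)\nu^3(1+O(\nu^2)),\qquad\text{so}\qquad \tfrac12\varepsilon\nu^3\le\Delta\le3\varepsilon\nu^3. \tag{4.5}$$

Set
$$\mu=\varepsilon\nu^{9/2},\qquad \lambda=e^{-\mu},\qquad w=\varepsilon\nu^5,\qquad a_j=|m(j\nu)|/\lambda\quad(j=1,2).$$
Then $0<a_j-1\le3\varepsilon\nu^2$. In $E=\mathbb C^2$, define
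$$\Gamma(t)=(e^{it},e^{2it}),\qquad Y(t)=(a_1e^{it},a_2e^{2it}),\qquad S=\lambda\,\mathrm{diag}\big(e^{i\vartheta(\nu)},e^{i\vartheta(2\nu)}\big).$$
Let $Z_k$ be the curve traced by $S^kY$, and let $Z$ be the union of the $Z_k$, $k\ge0$, and the closed ball of radius $1/2$.

The curves lie on distinct spheres centered at $0$. Each is either contained in the ball or disjoint from it, and only finitely many are disjoint from it. Thus $(Z,S)$ is a model. The number $\varrho=\|Y(t)-\Gamma(t)\|$ does not depend on $t$, and $\varrho\le5\varepsilon\nu^2$.

*Step 2: separation.* We claim that
$$\|\Gamma(t)-z\|>\varrho+3w,\qquad \forall t\in\mathbb R,\ z\in Z\setminus Z_0. \tag{4.6}$$
This is clear for $z$ in the ball, since $\|\Gamma(t)\|=\sqrt2$.

Let $z\in Z_k$ with $k\Delta>1$. By (4.5), $k\mu\ge\nu^{3/2}/3$, so
$$\|z\|\le\sqrt2(1+3\nu^2)e^{-\nu^{3/2}/3}\le\sqrt2-\nu^{3/2}/4.$$
Since $\varrho+3w=O(\nu^2)$, (4.6) follows.

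Let $z\in Z_k$ with $k\ge1$ and $k\Delta\le1$. Then $k\mu\le2\nu^{3/2}$, so $\lambda^k\ge1/2$. For some real $u$,
$$\|\Gamma(t)-z\|^2=\sum_{j=1}^2(\lambda^ka_j-1)^2+\lambda^k\Big(a_1|e^{iu}-1|^2+a_2|e^{i(2u-k\Delta)}-1|^2\Big).$$
For the first term, we use
$$(\lambda^ka_j-1)^2\ge(a_j-1)^2-2(a_j-1)a_jk\mu\ge(a_j-1)^2-12\varepsilon\nu^2k\mu.$$
For the second, we use
$$\frac{k\Delta}2\le|e^{ik\Delta}-1|\le2|e^{iu}-1|+|e^{i(2u-k\Delta)}-1|$$
and the Cauchy–Schwarz inequality. With (4.5), these give
$$\|\Gamma(t)-z\|^2\ge\varrho^2-24k\varepsilon^2\nu^{13/2}+\frac{k^2\varepsilon^2\nu^6}{160}\ge\varrho^2+\frac{\varepsilon^2\nu^6}{200}.$$
On the other hand, $(\varrho+3w)^2\le\varrho^2+30\varepsilon^2\nu^7+9\varepsilon^2\nu^{10}$. This proves (4.6).

*Step 3: an invariant neighborhood.* Define $\|\xi\|_a^2=a_1|\xi^{(1)}|^2+a_2|\xi^{(2)}|^2$ for $\xi=(\xi^{(1)},\xi^{(2)})$. Then $\|\xi\|\le\|\xi\|_a\le\sqrt2\|\xi\|$. Put
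$$X=\big\{\xi:\ \min_t\|\xi-\Gamma(t)\|_a\le w\big\}.$$

Let $\xi\in X$, with $\|\xi-\Gamma(t_0)\|\le w$. Its distance to $Z_0$ is at most $\varrho+w$, so by (4.6) its nearest points in $Z$ lie on $Z_0$. They correspond to the maxima of $t\mapsto\langle\xi,Y(t)\rangle$. This function is $O(\nu^2)$-close in $C^2$ to $\cos(t-t_0)+\cos2(t-t_0)$, whose maximum is unique modulo $2\pi$ and nondegenerate. Thus $P_Z\xi=Y(\tau)$ is a single point.

Since $\langle\xi,Y(t)\rangle=\langle\xi,\Gamma(t)\rangle_a$ and $\|\Gamma(t)\|_a$ is constant, the same $\tau$ minimizes $\|\xi-\Gamma(t)\|_a$. Hence $\|\xi-\Gamma(\tau)\|_a\le w$.

For $\kappa\in[0,1]$, put $A_\kappa=\nu\int_0^1\Gamma'(\tau+\kappa\nu u)\,du$. The definitions give
$$SY(\tau)=\Gamma(\tau)+A_\alpha,\qquad \Gamma(\tau+\kappa\nu)=\Gamma(\tau)+\kappa A_\kappa.$$
Since $\|\Gamma''\|=\sqrt{17}$, we have $\|A_\alpha-A_\kappa\|_a\le3\nu^2|\kappa-\alpha|$. Therefore
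$$\big\|(1-\kappa)\xi+\kappa SP_Z\xi-\Gamma(\tau+\kappa\nu)\big\|_a\le(1-\kappa)w+3\kappa\nu^2|\kappa-\alpha|.$$
The right side is at most $w$ when $|\kappa-\alpha|\le\varepsilon\nu^3/3$. So every such step maps $X$ into itself.

*Step 4: divergence.* Take $c=\nu^{9/2}/2\le\nu^3/3$. Then $\lambda\le1-c\varepsilon<t_1t_2$. Choose $n_0\ge1$ with $\alpha_{n_0-1}>0$ and $|\alpha_n-\alpha|\le c\varepsilon$ for $n\ge n_0$. By Step 3, the orbit starting from $\xi_{n_0}=\Gamma(0)$ is well defined and stays in $X$.

Let $L=\mathrm{diag}(m(\nu)-1,\,m(2\nu)-1)$. Since $SY(\tau)=(I+L)\Gamma(\tau)$ and $\|L\|\le1$,
$$\|SP_Z\xi_n-\xi_n-L\xi_n\|\le2w.$$
Suppose that $\xi_n\to\bar\xi$. Then $\|\bar\xi\|\ge1$, so $\|L\bar\xi\|\ge\nu/2>2w$. Hence there is $c'>0$ such that
$$\langle\xi_{n+1}-\xi_n,L\bar\xi\rangle\ge c'\alpha_n$$
for large $n$. Since $\sum\alpha_n=\infty$, this contradicts the boundedness of the orbit. So $\{\xi_n\}$ does not converge, and Lemma 3.3 finishes the proof. □

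To combine these results, fix $\{\alpha_n\}$ and take $\beta_n=1$. Let $\Lambda$ be the supremum of the numbers $\ell\in(0,1]$ such that every run of Algorithm 3.1 converges to the solution of (3.1) for every admissible problem with $\theta_1\theta_2<\ell$.

**Corollary 4.4.** Let $\alpha_n\in[0,1)$, $\sum\alpha_n=\infty$ and $\alpha_n\to\alpha$. Then
$$\frac1{\sqrt{2-\alpha}}\le\Lambda\le1-c(1-\alpha),$$
where $c>0$ is the constant of Theorem 4.3. In particular, the method converges for all admissible problems if and only if $\alpha=1$. Moreover,
$$\Lambda=\frac1{\sqrt{2-\alpha}}\quad\text{if }\alpha=2\sin\frac{\pi k}{6k+1},\ k\ge1,$$
$$\Lambda\le\sqrt{\frac{1+(1-\alpha)^3}{2-\alpha}}\quad\text{if }\frac78\le\alpha<1.$$

**Proof.** Apply Theorems 4.1–4.3, and note that $(2-\alpha)(1-\alpha+\alpha^2)=1+(1-\alpha)^3$. □

**Remark 4.1.** The examples satisfy the range conditions $T_i(K),g(K),h(K)\subset K$ of [10, Theorem 4.1]. By Lemma 3.2, the unrelaxed method solves each of them at a linear rate. The divergence arises because the points $F_2x_n$ leave the tube. If one assumes in addition that all projected points remain in the tube, the estimates of [10] apply. Theorems 4.2 and 4.3 show that this assumption does not follow from (A1)–(A3).

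**Remark 4.2.** We have not determined $\Lambda$ for the remaining values of $\alpha$, and we have not optimized $c$. The best bound on $\theta_1\theta_2$ valid for all sequences with $\sum\alpha_n=\infty$ lies between $1/\sqrt2$ and $0.94$. Our examples have $\delta$ close to $1$, so we claim sharpness over the whole admissible class, and not for each fixed $\delta>1$.
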